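\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\Ex}{\mathbb E}
\newcommand{\x}{\boldsymbol x}
\newcommand{\g}{\boldsymbol g}
\newcommand{\cS}{\mathcal S}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cG}{\mathcal G}
\newcommand{\cE}{\mathcal E}
\newcommand{\cR}{\mathcal R}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}

\title{On the exact rate of gradient tracking\\ over graphs with finite-time consensus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines the worst-case nonconvex convergence rate of stochastic gradient tracking over one-peer exponential graphs and one-peer hyper-cubes, which average exactly in $\tau=\log_2 n$ rounds. Existing analyses require a stepsize of order $1/(L\tau^2)$ and multiply the gradient variance by $\tau^3$. We show that the largest safe stepsize has order $1/(L\tau\log\tau)$, on these graphs and on all hyper-cuboids. We also show that the factor $\tau^3$ occurs only at fourth order in the stepsize. The tuned rate has four terms, and on the two one-peer families we prove a matching lower bound for each. In particular, the transient time is $\Theta(n^3)$, where the previous bound was $O(n^3\log^6 n)$.
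\end{abstract}

\section{Introduction}

Consider $n$ agents that cooperate to solve
\begin{equation}\label{eq:prob}
\underset{x\in\R^d}{\text{minimize}}\quad f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad f_i(x)=\Ex[F_i(x;\xi_i)].
\end{equation}
Each $f_i$ is $L$-smooth and may be nonconvex, and agent $i$ samples its gradient with variance at most $\sigma^2$. The agents communicate through a periodic sequence of sparse graphs whose $\tau$ weight matrices multiply to the exact averaging matrix.

Nguyen, Jiang, Ying and Uribe \cite{NJYU} analyzed gradient tracking over such sequences and named the scheme GT-FT. Let $\Delta$ be the initial optimality gap, $T$ the number of iterations, and $\delta=L\Delta/T$. Their Theorem~5.3 admits stepsizes $\alpha\lesssim1/(L\tau^2)$. After tuning and a warm-up, it bounds the mean squared gradient norm by a multiple of
\begin{equation}\label{eq:old}
(\delta\sigma^2/n)^{1/2}+\tau(\delta\sigma)^{2/3}+\tau^2\delta .
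\end{equation}
We ask how the rate really depends on $\tau$ for the graphs that motivate the scheme.

\paragraph{Contributions}
First, we prove a convergence theorem for every finite-time consensus sequence (Theorem~\ref{thm:main}). It always implies \eqref{eq:old}. For one-peer exponential graphs and all hyper-cuboids, it gives the better rate
\begin{equation}\label{eq:new}
\cR_T=(\delta\sigma^2/n)^{1/2}+(\delta\sigma)^{2/3}+(\tau^3\sigma^2)^{1/5}\delta^{4/5}+\tau\log(2\tau)\,\delta .
\end{equation}
The updates and the assumptions on \eqref{eq:prob} are those of \cite{NJYU}.

Second, we prove matching lower bounds (Theorem~\ref{thm:lower}). On these graphs GT-FT can fail once $\alpha L\tau\log\tau$ exceeds a constant, even with exact gradients, so the logarithm is necessary. On the two one-peer families, no constant stepsize improves any term of \eqref{eq:new}. We also exhibit a finite-time consensus sequence that does require $\alpha\lesssim1/(L\tau^2)$. Hence a larger stepsize cannot follow from exact averaging alone.

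\paragraph{Outline}
Section~\ref{sec:related} reviews earlier results. Section~\ref{sec:graphs} introduces the network parameters and evaluates them. Section~\ref{sec:alg} recalls the algorithm. Sections~\ref{sec:analysis} and~\ref{sec:lower} state the upper and lower bounds, which are proved in the appendices.

\section{Related work}\label{sec:related}

Gradient tracking over time-varying graphs goes back to \cite{DS,NOS}. For a static symmetric matrix with spectrum away from $-1$, the stepsize can be nearly linear in the spectral gap \cite{KLS,AY}. Those arguments diagonalize one fixed matrix. The sequences studied here come from \cite{Ying,Shi,NJYU}.

Several papers have widened the network model of \cite{NJYU}. Fainman and Vlaski \cite{FV} allow approximate finite-time consensus, for a variant of the method and strongly convex objectives. Alghunaim \cite{A} treats convex objectives when every window of $\tau$ rounds contracts. His bounds have stepsize $\tau^{-2}$ and noise factor $\tau^3$, and he leaves tightness in $\tau$ open. Song, Huang and Pu \cite{SHP} treat nonconvex objectives with random networks and more general noise. Their network terms scale as $\tau^{4/3}T^{-2/3}$ and $\tau^2/T$. Thus \eqref{eq:old} is, to our knowledge, the best available bound in our setting. Table~\ref{tab} compares it with ours.

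Other work changes the method or the graphs. Optimal complexity is attained, up to logarithms, with large batches and several gossip rounds per update \cite{LD,HY}. The randomized topologies of \cite{Song} have a consensus rate independent of $n$. Neither line of work determines the rate of GT-FT.

We borrow three ideas. Averaging the noise over the whole spectrum sharpens the bounds for static networks in \cite{TKS,ACS}, and our parameter $\nu$ is a time-varying version of this. Our multiscale summation by parts is the dyadic form of Young's argument for Stieltjes integrals \cite{Young}. Finally, Drori and Shamir \cite{DSh} obtain lower bounds by prescribing a trajectory and interpolating it with a smooth function that is bounded below. We do so with the extension formula of \cite{ALM}.

\begin{table}[ht]
\centering\small
\caption{Guarantees for GT-FT, up to constants. The transient time is the number of iterations after which $(\delta\sigma^2/n)^{1/2}$ dominates, in units of $L\Delta/\sigma^2$. A star marks a matching lower bound.}\label{tab}
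\begin{tabular}{lllll}\toprule
Topology & Reference & Largest $\alpha L$ & Factor on $(\delta\sigma)^{2/3}$ & Transient\\\midrule
Any & \cite{NJYU} & $\tau^{-2}$ & $\tau$ & $n^3\tau^6$\\
de Bruijn & here & $\tau^{-2}$ & $1$ & $n^3$\\
Hyper-cuboid & here & $(\tau\log\tau)^{-1}$ $\star$ & $1$ & $n^3$\\
One-peer hyper-cube & here & $(\tau\log\tau)^{-1}$ $\star$ & $1$ $\star$ & $n^3$ $\star$\\
One-peer exponential & here & $(\tau\log\tau)^{-1}$ $\star$ & $1$ $\star$ & $n^3$ $\star$\\\bottomrule
\end{tabular}
\end{table}

\section{Finite-time consensus}\label{sec:graphs}

\paragraph{Notation}
The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices. We write $J=\frac1n\mathbf1\mathbf1^{\mathsf T}$, $\iota=\sqrt{-1}$ and $\log=\log_2$. The symbols $\lesssim,\gtrsim,\asymp$ and $O(\cdot)$ hide absolute constants. Congruences between times are modulo $\tau$.

\subsection{Definitions}

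\begin{definition}[\cite{NJYU}]\label{def:ftc}
Nonnegative doubly stochastic matrices $W^{(0)},\dots,W^{(\tau-1)}$ have the finite-time consensus property if $W^{(\tau-1)}\cdots W^{(0)}=J$.
\end{definition}

Extend the sequence periodically to all integers. For $k\ge j$ put
\[
P_{k,j}=W^{(k-1)}\cdots W^{(j)},\qquad P_{k,k}=I,\qquad \Phi_{k,j}=P_{k,j}-J.
\]
Then $\Phi_{k,j}=\Phi_{k,r}\Phi_{r,j}$ for $j\le r\le k$, and $\Phi_{k,j}$ has spectral norm at most one. Let $h$ be the power of two in $[2\tau,4\tau)$, and let $\cD=\{1,2,4,\dots,h\}$. Any $h$ consecutive rounds contain a full period, so $\Phi_{k,j}=0$ when $k-j\ge h$.

\begin{definition}\label{def:par}
For $s\in\cD$, the variation at scale $s$ is the least $V_s\ge1$ such that, for all $k$ and all unit vectors $v$, both
\[
\sum_{m\ge1}\|(\Phi_{k+ms,k}-\Phi_{k+(m-1)s,k})v\|^2
\quad\text{and}\quad
\sum_{m\ge1}\|(\Phi_{k,k-ms}-\Phi_{k,k-(m-1)s})^{\mathsf T}v\|^2
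\]
are at most $V_s^2$. The stepsize parameter and the noise parameter are
\[
\kappa=h\sum_{s\in\cD}V_s^2,\qquad \nu=\max_k\frac1n\sum_{m\ge1}m^2\|\Phi_{k,k-m}\|^2 .
\]
\end{definition}

Each sum defining $V_s$ has at most $h/s$ nonzero terms. Therefore every sequence satisfies
\begin{equation}\label{eq:general}
V_s^2\le 4h/s,\qquad h\le\kappa\le8h^2,\qquad \nu\le h^3 .
\end{equation}
For the standard families these parameters are much smaller.

\subsection{One-peer exponential graphs}

Here $n=2^\tau$, the agents are indexed modulo $n$, and $(W^{(l)}v)_i=\frac12(v_i+v_{i+2^l})$ for $0\le l<\tau$.

\begin{proposition}\label{prop:exp}
One-peer exponential graphs satisfy $\nu\le6$ and $V_s\le16$ for all $s$. Hence $\kappa\asymp\tau\log(2\tau)$.
\end{proposition}

\begin{proof}
For $m\le\tau$, uniqueness of binary expansions shows that each row of $P_{k,k-m}$ is uniform on $2^m$ agents. Thus $\|\Phi_{k,k-m}\|^2\le n2^{-m}$ for all $m$, and $\nu\le\sum_m m^22^{-m}=6$.

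All the matrices are diagonal in the Fourier basis. Fix a frequency $q$, let $\lambda_k$ be the corresponding eigenvalue of $W^{(k)}$, and put $\vartheta=\pi q/n$. For $0\le k<\tau$ we have $|\lambda_k|=|\cos2^k\vartheta|$ and $|1-\lambda_k|=|\sin2^k\vartheta|$. Consequently
\[
|1-\lambda_{k+1}|\ge2|\lambda_k|\,|1-\lambda_k|\qquad\text{for all }k.
\]
This is an equality except possibly when $k\equiv\tau-1$, where the right side is zero. Along a run of consecutive indices with $|\lambda_k|\ge3/4$, the numbers $|1-\lambda_k|\le1$ therefore grow by a factor of at least $3/2$. Their sum is at most $3$.

Now multiply consecutive eigenvalues, forward or backward in time, and cut the list after each index with $|\lambda_k|<3/4$. Each piece has $\sum|1-\lambda_k|\le4$. After $r$ cuts, the partial products have modulus at most $(3/4)^r$. Their total variation is thus at most $4\sum_{r\ge0}(3/4)^r=16$. So their squared increments along any subsequence sum to at most $16^2$, and Parseval's identity gives $V_s\le16$.
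\end{proof}

\subsection{Hyper-cubes and hyper-cuboids}

Let $n=p_0\cdots p_{\tau-1}$ with all $p_l\ge2$, and identify agent $i$ with its digits $(i_0,\dots,i_{\tau-1})$, where $0\le i_l<p_l$. The hyper-cuboid matrix $W^{(l)}$ averages over digit $l$. One-peer hyper-cubes are the case in which all $p_l=2$.

\begin{proposition}\label{prop:cub}
Hyper-cuboids satisfy $\nu\le6$ and $V_s=1$ for all $s$. Hence $\kappa\asymp\tau\log(2\tau)$.
\end{proposition}

\begin{proof}
For $m\le\tau$, each row of $P_{k,k-m}$ is uniform on at least $2^m$ agents, so $\nu\le6$ as before. Both $(\Phi_{k+m,k})_{m\ge0}$ and $(\Phi_{k,k-m})_{m\ge0}$ are decreasing families of orthogonal projections. Their increments project onto mutually orthogonal subspaces, so $V_s=1$.
\end{proof}

\paragraph{De Bruijn graphs}
For $n=p^\tau$, the static de Bruijn matrix $W$ shifts the base-$p$ digits and appends a uniform digit. For $m\le\tau$ the rows of $W^m$ are uniform on $p^m$ agents, so again $\nu\le6$. For $V_s$ we use \eqref{eq:general}.

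\section{Algorithm description}\label{sec:alg}

Stack the agents' vectors as the rows of $n\times d$ matrices. Let $\nabla\boldsymbol f(\x)$ have rows $\nabla f_i(x_i)$, and let $G^k=\nabla\boldsymbol f(\x^k)+\eps^k$ have rows $\nabla F_i(x_i^k;\xi_i^k)$. GT-FT is the recursion
\begin{equation}\label{eq:alg}
\x^{k+1}=W^{(k)}(\x^k-\alpha\g^k),\qquad \g^{k+1}=W^{(k)}\g^k+G^{k+1}-G^k .
\end{equation}
We write $\bar x^k$ for the average row of $\x^k$, and set $\bar\x^k=J\x^k$ and $\hat\x^k=\x^k-\bar\x^k$.

Two initializations are covered, distinguished by a flag $\theta$. The \emph{standard start} ($\theta=1$) takes any deterministic $\x^0$ and $\g^0=G^0$. The \emph{warm start} ($\theta=0$) takes a common initial point and $\g^0=JG^0$, which costs at most two periods of gossip. Define
\[
\Delta=f(\bar x^0)-\inf f,\qquad r_0^2=\frac1n\|\hat\x^0\|^2,\qquad
\zeta^2=\frac\theta n\sum_i\|\nabla f_i(\bar x^0)-\nabla f(\bar x^0)\|^2 .
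\]
The warm start has $r_0=\zeta=0$ for every problem.

\section{Algorithm analysis}\label{sec:analysis}

\subsection{Assumptions}

\begin{assumption}\label{as:1}
Each $\nabla f_i$ is $L$-Lipschitz, and $f$ is bounded below.
\end{assumption}

\begin{assumption}\label{as:2}
Given all samples drawn before time $k$, the rows $\eps_i^k$ of $\eps^k$ are independent, have mean zero, and have second moment at most $\sigma^2$.
\end{assumption}

These assumptions and Definition~\ref{def:ftc} are in force throughout this section.

\subsection{Convergence analysis}

Fix $T\ge1$. For a sequence $v=(v^k)$ of random $n\times d$ matrices, put
\[
\|v\|_T^2=\frac1{nT}\sum_{k=0}^{T-1}\Ex\|v^k\|^2,\qquad (D_sv)^k=v^k-v^{k-s},\qquad (\cS v)^k=\sum_{j\le k}\Phi_{k,j}v^j .
\]
Our performance measures are
\[
\cG_T=\frac1T\sum_{k=0}^{T-1}\Ex\|\nabla f(\bar x^k)\|^2,\qquad
U=\|J\nabla\boldsymbol f(\x)\|_T,\qquad
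\cE_T=\cG_T+U^2+L^2\|\hat\x\|_T^2 .
\]
The measure used in \cite{NJYU} is $\cG_T+U^2$. We bound the larger quantity $\cE_T$ from above and the smaller quantity $\cG_T$ from below. The first step is standard.

\begin{lemma}[Descent inequality]\label{lem:descent}
If $\alpha L\le1/2$, then
\[
\cG_T+U^2\le\frac{4\Delta}{\alpha T}+2L^2\|\hat\x\|_T^2+\frac{2\alpha L\sigma^2}n .
\]
\end{lemma}

Disagreement feeds back on itself. The operator $\cS D_1$ turns gradients into tracking errors, and $\cS$ turns tracking errors into consensus errors. Smoothness closes the loop, because it bounds gradient increments by iterate increments. We apply this bound at every dyadic lag, by means of the next lemma.

\begin{lemma}[Multiscale inequalities]\label{lem:multi}
Let $e$ vanish at negative times, and let $v$ be constant at negative times.
\begin{enumerate}
\item[(a)] $\|\cS e\|_T\le h\|e\|_T$, and $\|D_s\cS e\|_T\le2V_s\sqrt{hs}\,\|e\|_T$ for $s\in\cD$. If $e$ is supported at a single time, both right sides may be divided by $\sqrt h$.
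\item[(b)] $\|\cS D_1v\|_T\le\sum_{s\in\cD}V_s\sqrt{h/s}\,\|D_sv\|_T$.
\item[(c)] $\|\cS D_1e\|_T\le2V_1\sqrt h\,\|e\|_T$.
\end{enumerate}
\end{lemma}

The factors $\sqrt s$ in (a) and (b) cancel. Scale $s$ thus contributes $2\alpha LhV_s^2$ to the gain of the loop, and the total gain is at most $2\alpha L\kappa$. Gradient noise has no such regularity in time and is handled by (c).

\begin{lemma}[Consensus inequality]\label{lem:cons}
If $\alpha\le1/(4\kappa L)$, then $L^2\|\hat\x\|_T^2\le U^2/32+O(\mathcal N)$, where
\[
\mathcal N=\frac{\alpha L\sigma^2}n+\nu\alpha^2L^2\sigma^2+\nu V_1^2\tau^3\alpha^4L^4\sigma^2+\frac{\tau L^2(r_0^2+\alpha^2\tau^2\zeta^2)}T .
\]
\end{lemma}

\begin{theorem}\label{thm:main}
For $0<\alpha\le1/(4\kappa L)$, either start, and every $T\ge1$, GT-FT satisfies
\[
\cE_T\lesssim\frac\Delta{\alpha T}+\mathcal N .
\]
In particular, on one-peer exponential graphs and on all hyper-cuboids, stepsizes up to order $1/(L\tau\log(2\tau))$ are admissible, and
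\[
\cE_T\lesssim\frac\Delta{\alpha T}+\frac{\alpha L\sigma^2}n+\alpha^2L^2\sigma^2+\tau^3\alpha^4L^4\sigma^2+\frac{\tau L^2(r_0^2+\alpha^2\tau^2\zeta^2)}T .
\]
\end{theorem}

\begin{corollary}\label{cor}
Suppose $r_0=\zeta=0$, as holds after a warm start, and let $\delta=L\Delta/T>0$. On one-peer exponential graphs and on all hyper-cuboids, the stepsize
\[
\alpha=\frac1L\min\Big\{\frac1{4\kappa},\Big(\frac{n\delta}{\sigma^2}\Big)^{1/2},\Big(\frac\delta{\sigma^2}\Big)^{1/3},\Big(\frac\delta{\tau^3\sigma^2}\Big)^{1/5}\Big\}
\]
gives $\cE_T\lesssim\cR_T$. On any finite-time consensus sequence, a suitable stepsize gives
\[
\cE_T\lesssim(\delta\sigma^2/n)^{1/2}+\nu^{1/3}(\delta\sigma)^{2/3}+\tau^2\delta .
\]
\end{corollary}

\subsection{Discussion and comparison with other analyses}

Since $\nu\lesssim\tau^3$, the last bound contains \eqref{eq:old}. On de Bruijn graphs it removes the factor $\tau$ from the middle term. For every family in Section~\ref{sec:graphs} we have $\tau\le\log n$, so the first term dominates once $T\gtrsim n^3L\Delta/\sigma^2$. The bound \eqref{eq:old} needs $\tau^6$ times as many iterations.

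The $T^{-4/5}$ term in \eqref{eq:new} is a weighted geometric mean of $(\delta\sigma)^{2/3}$ and $\tau^{3/2}\delta$, so it never exceeds \eqref{eq:old}. It is the largest of the four terms when $\tau^2\log^5\tau\ll\sigma^2/\delta\ll\tau^{9/2}$. The next section shows that it cannot be removed.

\section{Lower bounds}\label{sec:lower}

Fix the graphs and the numbers $L,\Delta>0$ and $\sigma\ge0$. Let $\cG_T^\star(\alpha)$ be the supremum of $\cG_T$ under the standard start. The supremum is over all finite dimensions and all instances that satisfy Assumptions~\ref{as:1} and~\ref{as:2}, have initial gap at most $\Delta$, and have $r_0=\zeta=0$.

\begin{theorem}\label{thm:lower}
There is an absolute constant $C_0$ such that the following hold for $\tau\ge8$ and $T\ge C_0\tau\log\tau$.
\begin{enumerate}
\item[(a)] On one-peer exponential graphs and on all hyper-cuboids, if $\alpha L\tau\log\tau\ge C_0$, then $\cG_T^\star(\alpha)\gtrsim L\Delta$. This holds even for $\sigma=0$.
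\item[(b)] On one-peer exponential graphs and one-peer hyper-cubes, if $\alpha L\tau\log\tau\le C_0$, then
\[
\cG_T^\star(\alpha)\gtrsim\min\Big\{L\Delta,\ \frac\Delta{\alpha T}+\frac{\alpha L\sigma^2}n+\alpha^2L^2\sigma^2+\tau^3\alpha^4L^4\sigma^2\Big\}.
\]
\end{enumerate}
Consequently, on the two one-peer families, $\inf_{\alpha>0}\cG_T^\star(\alpha)\asymp\cR_T$ whenever $\cR_T\le L\Delta$.
\end{theorem}

The hard instances have additive noise that is independent and identically distributed in time. They may depend on $\alpha$ and $T$. The theorem concerns GT-FT and is not a bound for all algorithms. For example, minibatch SGD with one update per period has rate $(\delta\sigma^2/n)^{1/2}+\tau\delta$, and the theorem shows that no constant stepsize lets GT-FT match this.

Finally, Definition~\ref{def:ftc} alone does not allow a larger stepsize than that of \cite{NJYU}.

\begin{proposition}\label{prop:twist}
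Let $W^{(k)}$ be the one-peer hyper-cube matrices with $\tau\ge8$, and let the permutation matrix $N$ complement every binary digit. The matrices $NW^{(k)}$ satisfy Definition~\ref{def:ftc}. For this sequence, $\cG_T^\star(\alpha)\gtrsim L\Delta$ whenever $\alpha L\tau^2\ge C_0$ and $T\ge C_0\tau^2$.
\end{proposition}

\section{Conclusions and future work}

On one-peer exponential graphs and hyper-cuboids, the stepsize threshold of GT-FT has order $1/(L\tau\log\tau)$. On the two one-peer families, its optimally tuned rate is \eqref{eq:new}. We have not determined the threshold for de Bruijn graphs, or the sharp noise terms for hyper-cuboids with large factors $p_l$. Lower bounds in fixed dimension and for varying stepsizes also remain open.

\appendix

\section{Supplementary materials for Section~\ref{sec:analysis}}

All second moments below are finite, by induction on $k$. Bars denote averages of rows. Let $u^k=\nabla\boldsymbol f(\x^k)$. For either start we have $J\g^k=JG^k$, and hence
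\begin{equation}\label{eq:mean}
\bar x^{k+1}=\bar x^k-\alpha(\bar u^k+\bar\eps^k).
\end{equation}
The $\bar\eps^k$ are martingale differences with second moment at most $\sigma^2/n$.

\subsection{Proof of Lemma~\ref{lem:descent}}

Smoothness, \eqref{eq:mean} and the identity $2\langle a,b\rangle=\|a\|^2+\|b\|^2-\|a-b\|^2$ give
\[
\Ex f(\bar x^{k+1})\le\Ex\Big[f(\bar x^k)-\frac\alpha2\|\nabla f(\bar x^k)\|^2-\frac{\alpha(1-\alpha L)}2\|\bar u^k\|^2+\frac\alpha2\|\nabla f(\bar x^k)-\bar u^k\|^2\Big]+\frac{\alpha^2L\sigma^2}{2n}.
\]
Use $\|\nabla f(\bar x^k)-\bar u^k\|^2\le L^2\|\hat\x^k\|^2/n$, sum over $k<T$, and multiply by $4/(\alpha T)$. \qed

\subsection{Proof of Lemma~\ref{lem:multi}}

If a sequence vanishes at negative times, delaying it does not increase $\|\cdot\|_T$. We use this repeatedly.

(a) Write $\cS e=\sum_j\psi_j$, where $\psi_j^k=\Phi_{k,j}e^j$ for $k\ge j$ and $\psi_j^k=0$ otherwise. Clearly $\sum_k\|\psi_j^k\|^2\le h\|e^j\|^2$.

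Fix a residue class modulo $s$, and let $r$ be its first element with $r\ge j$. Along this class, $\psi_j$ jumps from $0$ to $\Phi_{r,j}e^j$ and then equals $\Phi_{r+ms,r}\Phi_{r,j}e^j$. By Definition~\ref{def:par}, its squared increments sum to at most $(1+V_s^2)\|e^j\|^2$. Summing over the classes gives $\sum_k\|(D_s\psi_j)^k\|^2\le2sV_s^2\|e^j\|^2$.

For fixed $k$, at most $h$ of the terms $\psi_j^k$ and at most $2h$ of the terms $(D_s\psi_j)^k$ are nonzero, and these have $j\le k$. Cauchy--Schwarz in $j$ gives both bounds. If only one $j$ occurs, this last step is not needed.

(b) For $s\in\cD$ let $I_s^k=\sum_{m=0}^{h/s-1}\Phi_{k,k-ms}(D_sv)^{k-ms}$. Then $I_1=\cS D_1v$ and $\|I_h\|_T\le\|D_hv\|_T$. For $s<h$, split each increment in $I_{2s}$ into two halves to get
\[
I_s^k-I_{2s}^k=\sum_{m\text{ odd},\ 0<m<h/s}(\Phi_{k,k-ms}-\Phi_{k,k-(m-1)s})(D_sv)^{k-ms}.
\]
By duality, the second condition in Definition~\ref{def:par} says that
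\begin{equation}\label{eq:dual}
\Big\|\sum_{m\ge1}(\Phi_{k,k-ms}-\Phi_{k,k-(m-1)s})w_m\Big\|^2\le V_s^2\sum_{m\ge1}\|w_m\|^2
\end{equation}
for all $w_m$. Hence $\|I_s-I_{2s}\|_T\le V_s\sqrt{h/s}\,\|D_sv\|_T$. Now sum over $s$.

(c) Summation by parts gives
\[
(\cS D_1e)^k=\Phi_{k,k}e^k+\sum_{m=1}^h(\Phi_{k,k-m}-\Phi_{k,k-m+1})e^{k-m}.
\]
By \eqref{eq:dual}, $\|\cS D_1e\|_T\le(1+V_1\sqrt h)\|e\|_T$. \qed

\subsection{Proof of Lemma~\ref{lem:cons}}

For $k<0$ set $\x^k=\bar\x^0$ and $u^k=\nabla\boldsymbol f(\bar\x^0)$. Unroll \eqref{eq:alg} and separate true gradients from noise. This gives $\hat\x=y+z$, where for $k\ge0$
\begin{align*}
y^k&=\Phi_{k,0}\hat\x^0-\alpha\sum_{j=0}^{k-1}\Phi_{k,j}p^j,\qquad p^k=\theta\Phi_{k,0}u^{-1}+(\cS D_1u)^k,\\
z^k&=-\alpha\sum_{j=0}^{k-1}\big[\theta_j(k-j)\Phi_{k,j}-(k-j-1)\Phi_{k,j+1}\big]\eps^j .
\end{align*}
Here $\theta_0=\theta$ and $\theta_j=1$ for $j\ge1$, and $p,y,z$ vanish at negative times. The formula for $p$ uses that $u^0=u^{-1}$ when $\theta=0$.

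The vectors $\eps_i^j$ are pairwise orthogonal in $L^2$, and the squared Frobenius norms of the brackets sum to at most $4n\nu$. Therefore
\begin{equation}\label{eq:z}
\|z\|_T\le2\alpha\sigma\sqrt\nu .
\end{equation}

The sequence $y$ is $\cS$ applied to the sum of an impulse $\hat\x^0$ at time $0$ and the sequence $(-\alpha W^{(j-1)}p^{j-1})_j$. Put $Y=\alpha\|p\|_T+r_0/\sqrt{hT}$. Lemma~\ref{lem:multi}(a) gives
\begin{equation}\label{eq:y}
\|y\|_T\le hY,\qquad \|D_sy\|_T\le2V_s\sqrt{hs}\,Y .
\end{equation}

Split $u=v+w$ with $v^k=\nabla\boldsymbol f(\bar\x^k+y^k)$. Smoothness gives $\|w^k\|\le L\|z^k\|$. Together with \eqref{eq:mean} and \eqref{eq:y}, it also gives
\[
\|D_sv\|_T\le L\big(2V_s\sqrt{hs}\,Y+\alpha sU+\alpha\sigma\sqrt{s/n}\big).
\]
Apply Lemma~\ref{lem:multi}(b) to $v$, using $V_s\ge1$ and $s\le h$, and apply Lemma~\ref{lem:multi}(c) to $w$. We obtain
\[
\|p\|_T\le\zeta\sqrt{h/T}+L\kappa\Big(2Y+\alpha U+\frac{\alpha\sigma}{\sqrt{nh}}\Big)+2LV_1\sqrt h\,\|z\|_T .
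\]
Multiply by $\alpha$ and add $r_0/\sqrt{hT}$. Since $\alpha L\kappa\le1/4$, the term in $Y$ can be absorbed:
\[
Y\le\frac{2(r_0+\alpha h\zeta)}{\sqrt{hT}}+\frac\alpha2\Big(U+\frac\sigma{\sqrt{nh}}\Big)+4\alpha LV_1\sqrt h\,\|z\|_T .
\]
Finally, $\|\hat\x\|_T\le hY+\|z\|_T$ and $\alpha Lh\le1/4$, so
\[
L\|\hat\x\|_T\le\frac U8+\frac14\Big(\frac{\alpha L\sigma^2}n\Big)^{1/2}+\big(1+4\alpha LV_1h^{3/2}\big)L\|z\|_T+2L(r_0+\alpha h\zeta)\sqrt{h/T}.
\]
Square this inequality, and use \eqref{eq:z} and $h<4\tau$. \qed

\subsection{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor}}

Add $L^2\|\hat\x\|_T^2$ to both sides of Lemma~\ref{lem:descent} and insert Lemma~\ref{lem:cons}. The resulting term $3U^2/32$ is absorbed on the left. Propositions~\ref{prop:exp} and~\ref{prop:cub} give the second statement of the theorem.

For the corollary, put $\eta=\alpha L$. The bound becomes
\begin{equation}\label{eq:eta}
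\delta/\eta+\eta\sigma^2/n+\eta^2\sigma^2+\eta^4\tau^3\sigma^2 .
\end{equation}
Bound the first term by the sum of its values at the four candidates for $\eta$, and bound each other term by its value at the corresponding candidate. This gives $O(\cR_T)$.

For a general sequence take $\eta=\min\{1/(32h^2),(n\delta/\sigma^2)^{1/2},(\delta/(\nu\sigma^2))^{1/3}\}$. By \eqref{eq:general}, this stepsize is admissible and $V_1^2\tau^3\eta^2\le1$. The quartic term is then at most the quadratic one, and the same calculation applies. \qed

\section{Supplementary materials for Section~\ref{sec:lower}}

We construct instances with smoothness constant $O(L)$ and initial gap $O(\Delta)$, with $1$ in place of $C_0$ in the conditions on $\alpha$. Replacing $(L,\Delta)$ by $(L,\Delta)/C_0$, for a large absolute $C_0$, then gives the stated results. All agents start at the origin and $F_i(x;\xi)=f_i(x)+\langle\xi,x\rangle$. Complex spaces are regarded as real Euclidean spaces.

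\subsection{Three tools}

The first tool turns a planned trajectory into a function.

\begin{lemma}\label{lem:interp}
Let $B>0$, and suppose that finitely many triples $(x_j,y_j,g_j)\in\R^d\times\R\times\R^d$ satisfy
\begin{equation}\label{eq:interp}
\|g_k-g_j\|\le B\|x_k-x_j\|,\qquad |y_k-y_j-\langle g_j,x_k-x_j\rangle|\le B\|x_k-x_j\|^2
\end{equation}
for all $j,k$. Then there is a $5B$-smooth $\Gamma$ with $\Gamma(x_j)=y_j$, $\nabla\Gamma(x_j)=g_j$, and $\Gamma\ge\min_j(y_j-\|g_j\|^2/B)$.
\end{lemma}

\begin{proof}
Theorem~3.4 of \cite{ALM} states the following. Suppose that, for all $j,k$,
\[
y_k\le y_j+\tfrac12\langle g_j+g_k,x_k-x_j\rangle+\tfrac K4\|x_k-x_j\|^2-\tfrac1{4K}\|g_k-g_j\|^2 .
\]
Let $\Theta(x)=\min_j\{y_j+\langle g_j,x-x_j\rangle+\frac K2\|x-x_j\|^2\}$, and let conv denote the convex envelope. Then $\Gamma=\operatorname{conv}(\Theta+\frac K2\|\cdot\|^2)-\frac K2\|\cdot\|^2$ is $K$-smooth and interpolates the data.

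By \eqref{eq:interp}, the hypothesis holds with $K=5B$. Moreover $\Theta\ge\mu:=\min_j(y_j-\|g_j\|^2/(2K))$. Since $\mu+\frac K2\|\cdot\|^2$ is convex, $\Gamma\ge\mu$.
\end{proof}

The second tool converts disagreement into a large gradient at the average. For $\rho>0$ and an integer $k_0\ge1/(2\alpha L)$, the function $q(t)=(t-2\rho)^2/(4\alpha k_0)$ is $L$-smooth. Gradient descent on $q$ from $0$ with stepsize $\alpha$ has iterates $t_k=2\rho(1-(1-\frac1{2k_0})^k)$. They increase and satisfy
\begin{equation}\label{eq:clock}
t_k\le\rho\ \text{ and }\ t_{k+1}-t_k\ge\frac\rho{2k_0}\quad(k\le k_0),\qquad \frac{3\rho}2\le t_k\le2\rho\quad(k\ge3k_0).
\end{equation}

\begin{lemma}\label{lem:read}
Let $\rho,k_0$ be as above, let $T\ge6k_0$, and let $\cC$ be closed and convex. Suppose that, with probability at least $1/2$, an instance has $\bar x^k\in\cC$ and $\dist(x_i^k,\cC)\ge\rho$ for all $i$ and all $k_0\le k<T$. Then there is an instance with one more coordinate and $\cG_T\ge L^2\rho^2/4$. It has the same noise and the same $\zeta$. Its smoothness constant is larger by $O(L)$, and its initial gap by at most $2L\rho^2$.
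\end{lemma}

\begin{proof}
Fix smooth nonnegative functions $\psi$ and $\varphi$. Let $\psi$ be supported in $[1,3]$ with $\psi'\le-1$ on $[3/2,2]$. Let $\varphi(0)=1$ and $\varphi=0$ on $[1,\infty)$. Add to every $f_i$ the nonnegative function
\[
q(t)+L\rho^2\,\psi(t/\rho)\,\Psi(x),\qquad \Psi(x)=\varphi\big(\dist(x,\cC)^2/\rho^2\big).
\]
The gradient of $\dist(\cdot,\cC)^2$ is $2$-Lipschitz and has norm $2\dist(\cdot,\cC)$. So $\nabla\Psi$ has norm $O(1/\rho)$ and Lipschitz constant $O(1/\rho^2)$, and the added function is $O(L)$-smooth. Its initial value is $q(0)\le2L\rho^2$.

Work on the given event. By induction, the $x$-iterates are unchanged and every agent has $t$-coordinate $t_k$. Indeed, the product term has zero gradient at each local iterate, because $t_k\le\rho$ for $k\le k_0$ and $\dist(x_i^k,\cC)\ge\rho$ afterwards. At the average, however, $\Psi=1$ for $k\ge k_0$. By \eqref{eq:clock}, the $t$-derivative there is at most $-L\rho$ for $3k_0\le k<T$. This range contains at least half of the iterations.
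\end{proof}

The third tool is a set of common eigenvectors. For $0\le l<\tau$, let $\chi_l(i)=\exp(2\pi\iota\,i_l/p_l)$ on hyper-cuboids and $\chi_l(i)=\exp(\pi\iota\,i/2^l)$ on exponential graphs. Extend this periodically in $l$. Then $\sum_i\chi_l(i)=0$ and $W^{(k)}\chi_l=\lambda_{k,l}\chi_l$.

Put $m=(l-k)\bmod\tau$. If $m=0$, then $\lambda_{k,l}=0$. Otherwise $\lambda_{k,l}$ equals $1$ or $\cos(\pi2^{-m-1})\exp(\iota\pi2^{-m-1})$. Write $\Lambda^l_{k,j}=\lambda_{k-1,l}\cdots\lambda_{j,l}$. A nonzero product of this form involves distinct values $m\ge1$. Its argument thus lies in $[0,\pi/2]$, and its modulus is at least $\prod_{m\ge1}\cos(\pi2^{-m-1})=2/\pi$. Hence
\begin{equation}\label{eq:lam}
|1-\lambda_{k,l}|\le2^{1-m},\qquad \operatorname{Re}\big(e^{-\iota\pi/4}\Lambda^l_{k,j}\big)\ge2/5\quad\text{whenever }\Lambda^l_{k,j}\ne0 .
\end{equation}

Consider a block of complex coordinates indexed by $l$, and let $Q_i$ be the unitary diagonal matrix with entries $\chi_l(i)$. Suppose that in this block agent $i$ sees the gradient $Q_ic^k$ at time $k$, where $c^0=0$. Then its iterate and tracking variable in this block are $Q_ia^k$ and $Q_ib^k$, where
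\begin{equation}\label{eq:mode}
b_l^k=\sum_{j=1}^k\Lambda^l_{k,j}(c_l^j-c_l^{j-1}),\qquad
a_l^k=-\alpha\sum_{j=1}^{k-1}(k-j)\Lambda^l_{k,j}(c_l^j-c_l^{j-1}).
\end{equation}
Also $a_l^{k+1}=\lambda_{k,l}(a_l^k-\alpha b_l^k)$, and the network average in this block is zero.

\subsection{Proof of Theorem~\ref{thm:lower}(a)}\label{app:a}

Assume $\alpha L\tau\log\tau\ge1$. Set
\[
M=\lfloor\tau/4\rfloor,\quad H=\sum_{r=1}^M\frac1r,\quad \beta=\alpha\tau H,\quad \rho=\sqrt{\Delta/L},\quad k_0=4\tau\lceil\log\tau\rceil .
\]
Then $\beta L\gtrsim1$, $k_0\ge1/(2\alpha L)$, $2^{k_0/\tau}\ge10k_0$ and $T\ge6k_0$. Define amplitudes and a pulse shape by
\[
A_l=\frac\rho{\beta\sqrt M}\min\{2^{l/\tau}/k_0,\,10\},\qquad \phi(r)=\sum_{|r|<j\le M}\frac1j .
\]
The amplitudes are nondecreasing, and $A_{l+\tau}\le2A_l$. In the coordinates $l=M,\dots,T+M$ we plan the gradients $c_l^k=A_l\phi(k-l)$.

\paragraph{The response}
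The sequence $c_l$ rises by $A_l/r$ at time $l-r+1$ and falls by $A_l/r$ at time $l+r$, for $1\le r\le M$. So \eqref{eq:mode} gives $|b_l^k|\le2HA_l$ for all $k$, and $|a_l^k|\le\alpha MA_l$ for $k\le l$. The zero eigenvalue at time $l$ erases the effect of the rise. Thus, for $l<k\le l+\tau$,
\[
a_l^k=\alpha A_l\sum_{r=1}^{\min\{M,\,k-l-1\}}\frac{k-l-r}r\,\Lambda^l_{k,l+r},\qquad |a_l^k|\le\beta A_l .
\]
The zero at time $l+\tau$ erases the effect of the fall. Using \eqref{eq:lam} and $\tau-2M\ge\tau/2$, we get
\begin{equation}\label{eq:resp}
a_l^k=0\ \text{ unless }\ l-M<k\le l+\tau,\qquad |a_l^k|\ge\beta A_l/5\ \text{ if }\ l+\tau-M\le k\le l+\tau .
\end{equation}
The coordinates $k-\tau\le l<k-\tau+M$ therefore give
\begin{equation}\label{eq:size}
\|a^k\|\ge\beta A_k\sqrt M/10\quad(k\ge2\tau),\qquad\text{and so}\quad \|a^k\|\ge\rho\quad(k\ge k_0).
\end{equation}

\paragraph{Separation}
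Fix $0\le j<k<T$. Let $m=\min\{k-j,M\}$, and let $d_{jk}$ be the distance between $(t_j,a^j)$ and $(t_k,a^k)$. We claim that
\begin{equation}\label{eq:sep}
d_{jk}\gtrsim\beta A_k\sqrt m .
\end{equation}
If $k\le4\tau$, then \eqref{eq:clock} gives $d_{jk}\ge\rho/(2k_0)\ge\beta A_k\sqrt M/32$. If $k-j\ge2\tau$, then $a^j$ and $a^k$ have disjoint supports, and \eqref{eq:size} applies. In the remaining case $j>2\tau$. By \eqref{eq:resp}, each of the $m$ coordinates $j-\tau\le l<j-\tau+m$ then has $a_l^k=0$ and $|a_l^j|\ge\beta A_l/5\ge\beta A_k/40$. This proves the claim.

\paragraph{The interpolation conditions}
We show that
\begin{equation}\label{eq:cond}
\|c^k-c^j\|\lesssim d_{jk}/\beta,\qquad |\langle c^e,a^k-a^j\rangle|\lesssim d_{jk}^2/\beta\quad\text{for }e\in\{j,k\}.
\end{equation}
On the supports of $c^j$ and $c^k$ we have $A_l\le2A_k$. For any integer $K\ge1$ and $|r|<K$,
\[
0\le\phi(r)-\phi(K)\le1+\ln\frac K{|r|+1},\qquad\text{so}\qquad \sum_{|r|<K}(\phi(r)-\phi(K))^2\lesssim K .
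\]
Taking $K=M$ gives $\|c^e\|\lesssim A_k\sqrt M$. If $k-j\ge M$, then \eqref{eq:cond} follows from \eqref{eq:sep} and Cauchy--Schwarz.

Now let $m=k-j<M$. Taking $K=3m$ gives $\sum_{|r|<2m}(\phi(r+m)-\phi(r))^2\lesssim m$. For $|r|\ge2m$ we have $|\phi(r+m)-\phi(r)|\le2m/|r|$, and these squares also sum to $O(m)$. Thus $\|c^k-c^j\|\lesssim A_k\sqrt m$, which is the first part of \eqref{eq:cond}.

For the second part, let $j\le r<k$ and $c_l^e\ne0$. Then $|l-r|<2M\le\tau/2$, and
\[
|a_l^{r+1}-a_l^r|\le|1-\lambda_{r,l}|\,|a_l^r|+2\alpha HA_l .
\]
If $r\le l$, the first term is at most $2^{1-(l-r)}\alpha MA_l$ by \eqref{eq:lam}. If $r>l$, it is at most $2^{1-\tau/2}\beta A_l\le\alpha HA_l$, because $\tau\ge8$. Since $\phi\le H$ and $\sum_l\phi(l)\le2M$,
\[
|\langle c^e,a^{r+1}-a^r\rangle|\le4\alpha A_k^2\sum_l\phi(e-l)\big(3H+2^{1-|l-r|}M\big)\le48\alpha HMA_k^2\le12\beta A_k^2 .
\]
Summing over the $m$ values of $r$ and using \eqref{eq:sep} completes the proof of \eqref{eq:cond}.

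\paragraph{The instance}
By \eqref{eq:cond} and $\beta L\gtrsim1$, Lemma~\ref{lem:interp} applies with $B\asymp L$ to the points $(t_k,a^k)$, values $0$ and gradients $(0,c^k)$, for $k<T$. Since $\|c^k\|\lesssim\rho/\beta\lesssim L\rho$, the interpolant satisfies $\Gamma\ge-O(\Delta)$. Put
\[
f_i(t,a)=q(t)+\Gamma(t,Q_i^*a).
\]
These functions are $O(L)$-smooth, have initial gap $O(\Delta)$, and have a common gradient at the origin. By induction, the iterate of agent $i$ is $(t_k,Q_ia^k)$ for all $k<T$. By \eqref{eq:size}, Lemma~\ref{lem:read} applies with $\cC=\{(t,a):a=0\}$. It adds a further coordinate and yields $\cG_T\ge L\Delta/4$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}(b)}

Let $\eta=\alpha L$ and assume $\eta\tau\log\tau\le1$. We give three instances. The largest of their three bounds proves the claim.

\paragraph{The optimization term}
Let $\ell=\min\{L,1/(2\alpha T)\}$ and $f_i(t)=\frac\ell2(t-\sqrt{2\Delta/\ell})^2$, with no noise. Then $|f'(\bar x^k)|^2=2\ell\Delta(1-\alpha\ell)^{2k}\ge\ell\Delta/2$ for $k<T$. So $\cG_T\gtrsim\min\{L\Delta,\Delta/(\alpha T)\}$. This settles the case $\eta T<18$, and we now assume $\eta T\ge18$.

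\paragraph{The first noise term}
Let $f_i(t)=Lt^2/2$, with noise uniform on $\{\pm\sigma\}$. By \eqref{eq:mean},
\[
\Ex|f'(\bar x^k)|^2=\frac{\eta^2\sigma^2}n\sum_{j=0}^{k-1}(1-\eta)^{2j}\gtrsim\frac{\eta\sigma^2}n\qquad\text{for }k\ge1/\eta .
\]
Hence $\cG_T\gtrsim\eta\sigma^2/n$.

\paragraph{The higher-order noise terms}
The idea is that the noise stored in a local iterate reveals the position within the period. A fixed function can therefore emit a gradient pulse just before the matching eigenvector is averaged out.

Let $\sigma>0$ and $\gamma=\eta\sigma$. After decreasing $\sigma$ if necessary, we may assume $\gamma^2(1+\eta^2\tau^3)\le L\Delta$. It then suffices to obtain $\cG_T\gtrsim\gamma^2(1+\eta^2\tau^3)$.

Use variables $(v,a)\in\R^{n\times R}\times\mathbb C^\tau$ with $R=nT^2$. The noise of agent $i$ is uniform on the $2R$ vectors $\pm\sigma e_{i,r}$, where the $e_{i,r}$ are the unit vectors of the $v$-block. Call an outcome \emph{good} if no agent draws the same $r$ twice before time $T$. By a union bound, this has probability at least $1/2$.

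We plan true gradients $(0,Q_ic^k)$, where $c_l^k=\gamma$ if $k\ge2$ and $k\equiv l$, and $c_l^k=0$ otherwise. Let $j<k$ be the time of the last pulse in coordinate $l$. Then \eqref{eq:mode} gives $a_l^k=\alpha\gamma(k-j-1)\Lambda^l_{k,j+1}$, and $a_l^k=0$ if there is no such pulse. By \eqref{eq:lam},
\begin{equation}\label{eq:na}
|a_l^k|\le\alpha\gamma\tau\ \text{ for all }k,\qquad \|a^k\|^2\ge\alpha^2\gamma^2\tau^3/25\ \text{ for }k\ge\tau+2 .
\end{equation}

The planned $v$-iterates are
\[
v_i^k=-\alpha\sum_{j=0}^{k-1}\sum_{i'}\big[(k-j)P_{k,j}-(k-j-1)P_{k,j+1}\big]_{ii'}\,\eps_{i'}^j .
\]
On a good outcome, distinct terms occupy distinct coordinates. Let $i'$ be the peer of agent $i$ in round $l$, and put $m=k-j$. If $m>\tau$, the bracketed entry is $1/n$. If $m\le\tau$, then $[P_{k,j}]_{ii'}$ equals $2^{-m}$ when one of $j,\dots,k-1$ is congruent to $l$, and equals zero otherwise. The bracketed entry is then $m2^{-m}$ if $j\equiv l$. If $j\not\equiv l$, it is either zero or $(2-m)2^{-m}$ with $m\ge2$.

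It follows that $\max_r|v_i^k[i',r]|=\alpha\sigma/2$ if $l$ is congruent to a nonnegative element of $\{k-1,k-2\}$. Otherwise this maximum is at most $3\alpha\sigma/8$. The set of indices $l$ of the first kind determines $c^k$. Hence, for any two good outcomes, with planned iterates $v_i$ and $\tilde v_i$,
\begin{equation}\label{eq:phase}
c^k\ne c^j\quad\Longrightarrow\quad\|v_i^k-\tilde v_i^j\|\ge\alpha\sigma/8 .
\end{equation}

For agent $i$, take as data the points $(v_i^k,Q_ia^k)$, values $\langle c^k,a^k\rangle$ and gradients $(0,Q_ic^k)$, over all $k<T$ and all good outcomes. The left sides in \eqref{eq:interp} equal $\|c^k-c^j\|$ and $|\langle c^k-c^j,a^k\rangle|$. Both vanish if $c^k=c^j$. Otherwise they are at most $2L\alpha\sigma$ and $2\alpha\tau\gamma^2\le2L\alpha^2\sigma^2$, respectively. By \eqref{eq:phase}, Lemma~\ref{lem:interp} applies with $B=128L$.

Let $f_i$ be the resulting deterministic function. It has $f_i(0)=0$, $\nabla f_i(0)=0$ and $f_i\ge-2\gamma^2/L\ge-2\Delta$. By induction, GT-FT follows the plan on every good outcome.

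Let $\cC=\{(v,a):\|v\|_\infty\le\alpha\sigma/4,\ a=0\}$. On a good outcome, \eqref{eq:mean} gives $\|\bar v^k\|_\infty\le\alpha\sigma/n$, so the average lies in $\cC$. For $k\ge\tau+2$, each local iterate has a $v$-entry of modulus $\alpha\sigma/2$. By \eqref{eq:na}, its squared distance from $\cC$ is at least
\[
\rho^2:=\alpha^2\sigma^2(1+\eta^2\tau^3)/25\le\Delta/L .
\]
Apply Lemma~\ref{lem:read} with $k_0=\lceil2/\eta\rceil$, which satisfies $\tau+2\le k_0\le T/6$. It gives $\cG_T\ge\gamma^2(1+\eta^2\tau^3)/100$. This proves (b).

\paragraph{The tuned rate}
If $\eta\tau\log\tau\le C_0$, then $\delta/\eta\gtrsim\tau\log(2\tau)\,\delta$. The other three terms of $\cR_T$ are weighted geometric means of $\delta/\eta$ with the other three terms of \eqref{eq:eta}. Together with (a), this gives $\cG_T^\star(\alpha)\gtrsim\min\{L\Delta,\cR_T\}$ for every $\alpha$. Corollary~\ref{cor} supplies the upper bound. \qed

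\subsection{Proof of Proposition~\ref{prop:twist}}

The matrix $N$ commutes with each $W^{(k)}$ and $NJ=J$, so Definition~\ref{def:ftc} holds. The eigenvalues are now $\lambda_{k,l}=0$ for $k\equiv l$ and $\lambda_{k,l}=-1$ otherwise. Assume $\alpha L\tau^2\ge1$. Repeat Appendix~\ref{app:a} with $\beta=\alpha\tau M$ and $k_0=4\tau^2$, and with $c_l^k=(-1)^kA_l$ for $l<k<l+M$ and $c_l^k=0$ otherwise. By \eqref{eq:mode}, there are weights $\omega_r\in\{1,2\}$ such that
\[
a_l^k=(-1)^{k+1}\alpha A_l\sum_{r=1}^M\omega_r\max\{k-l-r,0\}\quad(k\le l+\tau),\qquad a_l^k=0\quad(k>l+\tau).
\]
So \eqref{eq:resp} holds, and with it \eqref{eq:size} and \eqref{eq:sep}. Also $\|c^e\|\le A_k\sqrt M$ for $e\le k$. It remains to check \eqref{eq:cond}.

If $k-j$ is odd, the entries of $a^j$ and $a^k$ have opposite signs. Then $d_{jk}\gtrsim\beta A_k\sqrt M$, by \eqref{eq:clock} for $k\le4\tau$ and by \eqref{eq:size} otherwise. The same bound holds if $k-j\ge M$, by \eqref{eq:sep}. In both cases Cauchy--Schwarz gives \eqref{eq:cond}.

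If $m=k-j<M$ is even, then $\|c^k-c^j\|^2\le2mA_k^2$. On the support of $c^e$, $e\in\{j,k\}$, we have $k\le l+\tau$ and hence $|a_l^k-a_l^j|\le2\alpha MmA_k$. Thus $|\langle c^e,a^k-a^j\rangle|\le2\alpha M^2mA_k^2\le\beta mA_k^2$, and \eqref{eq:sep} gives \eqref{eq:cond}. The construction of the instance is unchanged. \qed

\begin{thebibliography}{99}\small
\bibitem{A} S.~A. Alghunaim. Stochastic gradient tracking over time-varying networks: one-step Lyapunov analysis. arXiv:2608.16271, 2026.
\bibitem{ACS} S.~A. Alghunaim, H.~Cai and A.~H. Sayed. On the spectral dependence of decentralized stochastic gradient tracking. arXiv:2611.07958, 2026.
\bibitem{AY} S.~A. Alghunaim and K.~Yuan. A unified and refined convergence analysis for non-convex decentralized learning. \emph{IEEE Trans. Signal Process.}, 2022.
\bibitem{ALM} D.~Azagra, E.~Le Gruyer and C.~Mudarra. Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces. \emph{J. Funct. Anal.}, 2018. arXiv:1706.02235.
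\bibitem{DS} P.~Di Lorenzo and G.~Scutari. NEXT: in-network nonconvex optimization. \emph{IEEE Trans. Signal Inf. Process. Netw.}, 2016.
\bibitem{DSh} Y.~Drori and O.~Shamir. The complexity of finding stationary points with stochastic gradient descent. \emph{ICML}, 2020.
\bibitem{FV} A.~Fainman and S.~Vlaski. On the convergence of decentralized stochastic gradient-tracking with finite-time consensus. arXiv:2505.23577, 2025.
\bibitem{HY} X.~Huang and K.~Yuan. Optimal complexity in non-convex decentralized learning over time-varying networks. arXiv:2211.00533, 2022.
\bibitem{KLS} A.~Koloskova, T.~Lin and S.~U. Stich. An improved analysis of gradient tracking for decentralized machine learning. \emph{NeurIPS}, 2021.
\bibitem{LD} Y.~Lu and C.~De Sa. Optimal complexity in decentralized training. \emph{ICML}, 2021.
\bibitem{NOS} A.~Nedi\'c, A.~Olshevsky and W.~Shi. Achieving geometric convergence for distributed optimization over time-varying graphs. \emph{SIAM J. Optim.}, 2017.
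\bibitem{NJYU} E.~D.~H. Nguyen, X.~Jiang, B.~Ying and C.~A. Uribe. On graphs with finite-time consensus and their use in gradient tracking. \emph{SIAM J. Optim.}, 2025. arXiv:2311.01317.
\bibitem{Shi} G.~Shi, B.~Li, M.~Johansson and K.~H. Johansson. Finite-time convergent gossiping. \emph{IEEE/ACM Trans. Netw.}, 2016.
\bibitem{SHP} Y.~Song, K.~Huang and S.~Pu. Distributed stochastic gradient tracking over time-varying networks: linear speedup for smooth nonconvex optimization. arXiv:2612.42328, 2026.
\bibitem{Song} Z.~Song, W.~Li, K.~Jin, L.~Shi, M.~Yan, W.~Yin and K.~Yuan. Communication-efficient topologies for decentralized learning with $O(1)$ consensus rate. \emph{NeurIPS}, 2022.
\bibitem{TKS} Y.~Takezawa, A.~Koloskova and S.~U. Stich. Improved convergence analysis of topology dependence in decentralized SGD. arXiv:2606.09154, 2026.
\bibitem{Ying} B.~Ying, K.~Yuan, Y.~Chen, H.~Hu, P.~Pan and W.~Yin. Exponential graph is provably efficient for decentralized deep training. \emph{NeurIPS}, 2021.
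\bibitem{Young} L.~C. Young. An inequality of the H\"older type, connected with Stieltjes integration. \emph{Acta Math.}, 1936.
\end{thebibliography}

\end{document}
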